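# Generalization Performances of the Bayes Classifier built on Catoni's Posterior: When the Factor Two Disappears

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine when the Bayes (majority vote) classifier of Catoni's Boltzmann posterior learns as well as a draw from it. The classical guarantee loses a factor two in risk. With $n$ samples and VC dimension $d$, we prove that this loss disappears for every prior and data distribution once the inverse temperature satisfies $\gamma\gg\sqrt{dn}$. At stronger privacy levels, no proper Differentially Private (DP) algorithm can avoid it. Beyond the transition, the worst-case cost of voting decays like $n/\gamma^2$, up to logarithms. The vote therefore reaches the rate $n^{-1/2}$ at $\gamma\approx n^{3/4}$, while a draw needs only $\gamma\approx n^{1/2}$.

## 1 Introduction

Catoni's posterior [1] weights each classifier by $e^{-\gamma\widehat L}$, where $\widehat L$ is its empirical error. It can be used in three ways. One can keep a single draw (CDP), draw afresh for each prediction, which gives Catoni's Gibbs Classifier (CGC), or take the majority vote, which gives the Bayes Classifier (BC). Oneto, Ridella and Anguita [2] use DP to select $\gamma$ of order $\sqrt n$. By comparing upper bounds, they argue that CDP generalizes better than CGC, and hence better than the BC.

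CDP and CGC have the same expected risk, so the main question left by this comparison concerns the BC. Its risk is at most twice the Gibbs risk [3]. Freund, Mansour and Schapire [4] study exactly this vote over a finite class, and their guarantee likewise has twice the optimal risk as its leading term. Second-order bounds [3, 5] can be tighter, but they depend on the disagreement of the posterior and do not say when it is small.

We will show that the factor two is real up to $\gamma\approx\sqrt{dn}$ and vanishes afterwards. We will then find how fast it vanishes. For $M$ classifiers and a uniform prior, the worst-case excess risk of the BC is at least of order
$$\min\Big\{1,\frac{n\ln M}{\gamma^2}\Big\}+\sqrt{\frac{\ln M}{n}}.$$
We match this up to an absolute constant in two polynomial ranges of $\gamma$, one of which contains the choice of [2]. Between them we match it up to powers of $\ln M$ and $\ln n$. The first term is the *square* of the worst-case disagreement between two draws, so its proof requires a cancellation.

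The closest result on disagreement is that of Caponnetto and Rakhlin [6], who show that the $o(n^{-1/2})$-minimizers of the empirical error over a Donsker class have vanishing diameter. Kulynych et al. [7] document the disagreement caused by private training. Grünwald and Langford [8] show that Bayesian classification can be inconsistent for classes of unbounded complexity, and [9] studies how temperature affects the limiting error of the randomized predictor. We know of no earlier result giving the transition or the rate above.

## 2 Differential Privacy and the Bayes Classifier

Let $P$ be a distribution over examples $z=(x,y)\in\mathcal X\times\{\pm1\}$, and let $S=(z_1,\dots,z_n)$ be i.i.d. from $P$. Let $\mathcal F$ be a class of functions $\mathcal X\to\{\pm1\}$, with the usual measurability conventions. We write
$$\ell_f(z)=\mathbf 1\{f(x)\ne y\},\qquad L(f)=P\ell_f,\qquad \widehat L(f)=\frac1n\sum_i\ell_f(z_i),\qquad L^*=\inf_{\mathcal F}L.$$
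The symbols $C$, $\lesssim$ and $\gtrsim$ involve only absolute constants.

A proper randomized algorithm maps $S$ to a distribution $Q$ over $\mathcal F$. Let $p(z)=\mathbb E_{f\sim Q}\ell_f(z)$. The Gibbs and Bayes classifiers have risks
$$L(G_Q)=Pp,\qquad L(B_Q)=P\{p\ge1/2\}.$$
Ties count as errors here, but all our results hold for every tie-breaking rule. The expected excess risks are
$$\mathcal E_G=\mathbb E L(G_Q)-L^*,\qquad \mathcal E_B=\mathbb E L(B_Q)-L^*.$$
A single draw also has expected excess risk $\mathcal E_G$.

**Definition 1.** *An algorithm is $\epsilon$-DP if changing one example changes the probability of any set of outputs by a factor at most $e^\epsilon$.*

**Theorem 1** ([10])**.** *If the algorithm is $\epsilon$-DP and $\bar Q=\mathbb E Q$, then $\mathbb E\,\mathrm{KL}(Q\|\bar Q)\le n\epsilon^2/2$.*

We first show that strong privacy forces the factor two, whatever the algorithm. Fixed-point arguments of a similar kind appear in lower bounds for replicability [11].

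**Theorem 2.** *For every $M\ge3$ there is a class of $M$ functions with the following property. For every proper $\epsilon$-DP algorithm, $\alpha\in(0,1]$ and $\kappa\in(0,1/2)$, some $P$ satisfies*
$$L^*=\alpha\Big(\frac12+\kappa\Big),\qquad \mathbb E L(B_Q)\ge\alpha\Big(1-\frac{n\epsilon^2+2}{8\kappa^2\ln(M/2)}\Big).$$

*Proof.* Let $\mathcal X=\{\pm1\}^M$, $f_j(x)=x_j$, and $y=+1$ always. For $\theta\in[1/2+\kappa,1]^M$, define $P_\theta$ as a mixture. With probability $1-\alpha$, all coordinates are $+1$. Otherwise they are independent, with $x_j=-1$ with probability $\theta_j$. Thus $L(f_j)=\alpha\theta_j$.

The mean weights $w_j(\theta)=\mathbb E Q(f_j)$ are continuous in $\theta$. By Brouwer's theorem, the map $\theta_j\mapsto\theta_j+w_j(\theta)-2/M$, clipped to $[1/2+\kappa,1]$, has a fixed point. At this point, $\theta_j<1$ implies $w_j\le2/M$. Moreover, some $j$ has $w_j\le1/M$ and hence $\theta_j=1/2+\kappa$. This gives the value of $L^*$.

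Let $h=\max\{Q(f_j):\theta_j<1\}$. Data processing gives $\mathrm{KL}(Q\|\bar Q)\ge h\ln(M/2)-\ln2$. By Theorem 1,
$$\mathbb Eh\le\frac{n\epsilon^2+2}{2\ln(M/2)}.$$
Given $S$, under the second component of $P_\theta$, the variable $p(z)$ has mean at least $1/2+\kappa$ and variance at most $h/4$. By Chebyshev's inequality, $p(z)\le1/2$ with probability at most $h/(4\kappa^2)$. Averaging over $S$ concludes the proof. ∎

Note that this class has VC dimension $d=\lfloor\log_2M\rfloor$. When $n\epsilon^2+1\ll d$, the ratio $\mathbb EL(B_Q)/L^*$ can therefore be made $2-o(1)$.

## 3 Catoni's Bayes Classifier

Given a prior $\pi$ and $\gamma>0$, from now on $Q$ is the posterior
$$Q(df)\propto e^{-\gamma\widehat L(f)}\pi(df),\qquad \lambda=\gamma/n.$$
A draw from $Q$ is $2\lambda$-DP [2]. If $\pi$ is uniform on $M$ functions, then $Q(\widehat L)\le\min\widehat L+\ln M/\gamma$. The sub-Gaussian maximal inequality then gives the standard bound
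$$\mathcal E_G\le\frac{\ln M}{\gamma}+\sqrt{\frac{\ln M}{2n}}.\tag{1}$$

Let $\rho(f,h)=P|\ell_f-\ell_h|$. Given $S$, let $F,F'$ be independent draws from $Q$. Their expected disagreement is
$$\Delta=\mathbb E\rho(F,F')=2\,\mathbb EP[p(1-p)].$$

We will compare $Q$ with the posterior after one more example, a device familiar from Bayesian cross-validation [12]. Put $m=n+1$, let $z=z_m$ be a fresh example, and let $P_m$ be the empirical measure of $z_1,\dots,z_m$. Define
$$Q^+(df)=\frac{e^{-\lambda\ell_f(z)}Q(df)}{N},\qquad N=1-ap(z),\qquad a=1-e^{-\lambda}.$$
For every bounded $\varphi:\mathcal F\to\mathbb R$, direct calculation gives
$$(Q-Q^+)\varphi=\frac aN\operatorname{Cov}_{f\sim Q}\big(\varphi(f),\ell_f(z)\big).\tag{2}$$
The measure $Q$ is independent of $z$, and $Q^+$ is symmetric in the $m$ examples. Hence every bounded family of functions $\varphi_f(\cdot)$, fixed independently of the data, satisfies
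$$\mathbb E(Q-Q^+)[\varphi_f(z)]=\mathbb EQ^+[(P-P_m)\varphi_f]+\mathbb E(Q-Q^+)[P\varphi_f].\tag{3}$$

**Theorem 3.** *Let $\mathcal F$ have VC dimension at most $d$, where $d\ge1$. For every $\pi$, $P$ and $\gamma$,*
$$\mathcal E_B-\mathcal E_G\le\Delta\le2\mathcal E_G+C\Big(\sqrt{\frac dn}+\frac{\sqrt{dn}}\gamma\Big).$$

*Proof.* The first inequality follows from $\mathbf 1\{p\ge1/2\}-p\le2p(1-p)$.

For the second, take $\varphi_f=\ell_f$ in (3). By (2), the left side is at least $a\Delta/2$. The first term on the right is at most $C\sqrt{d/n}$ by uniform convergence [13]. Since $Q^+\ge(1-a)Q$, the second term is $\mathbb E(Q-Q^+)(L-L^*)\le a\mathcal E_G$. Finally, $1/a\le1+1/\lambda$. ∎

Thus, when $d\ll n$ and $\gamma\gg\sqrt{dn}$, the BC attains the optimal risk whenever the CGC does. Theorem 2 shows that this threshold is sharp. We now study the decay beyond it, starting from below.

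**Theorem 4.** *For $1\le k\le n$ there are a class of $3^k$ functions, of VC dimension $k$, and a distribution $P$ with the following property. For the uniform prior and every $\gamma\le n/2$,*
$$\mathcal E_G=0,\qquad \mathcal E_B\gtrsim\min\{1,kn/\gamma^2\}.$$

*Proof.* Let $P$ be uniform on $k$ blocks of three points, all labelled $+1$. Let $\mathcal F$ contain the functions that are positive on exactly one point of each block. All of them have risk $2/3$.

Within a block, the posterior weights of the three points are proportional to $e^{\lambda n_j}$, where $n_j$ are their sample counts. At most one weight reaches $1/2$, so the BC errs on at least two points. If the counts differ pairwise by at most $1/(2\lambda)$, all weights are below $1/2$ and it errs on all three.

Condition on the block total $\nu$, which is at most $2n/k$ with probability at least $1/2$. Put $r=\min\{1/(2\lambda),\sqrt{\nu+1}\}\ge1$. There are $\gtrsim r^2$ count vectors with sum $\nu$ and pairwise differences at most $r$. By Stirling's formula, each has probability $\gtrsim1/(\nu+1)$. So each block is entirely misclassified with probability $\gtrsim\min\{1,k/(n\lambda^2)\}$. ∎

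Note that this is the square of the term in Theorem 3. That term cannot be improved as a bound on $\Delta$, as blocks of two points show. Nevertheless, the square is the right order for the BC. To prove it, let us recall the following result.

**Theorem 5** ([14])**.** *If $U(g,t)$ is jointly log-concave, then $t\mapsto\int U(g,t)\,dg$ is log-concave.*

Its application to choice probabilities goes back to [15]. We combine it with Lindeberg replacement for log-partition functions, as in [16].

**Theorem 6.** *Let $\pi$ be uniform on at most $M$ functions, with $M\ge3$. If $\gamma\le n^{9/16}(\ln M)^{5/16}$, then for every $P$,*
$$\mathcal E_B\lesssim\frac{n\ln M}{\gamma^2}.$$

*Proof.* Put $\eta=\sqrt{n\ln M}/\gamma$. We may assume $\eta\le1$. The condition on $\gamma$ reads $n\lambda^3\le\eta^5$, so $\lambda\le\eta$. The right side of (1) is then at most $\lambda\eta^2+\lambda\eta\le2\eta^2$. It remains to bound $\mathcal E_B-\mathcal E_G$.

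*Step 1: Gaussian replacement.* Write $Q(f)\propto e^{H_f}$, where $H_f=-\lambda\sum_i\ell_f(z_i)$. Fix a test example $z$. For $j\in\{0,1\}$, let $Z_j$ be the sum of $e^{H_f}$ over $\{f:\ell_f(z)=j\}$, and let $Q_j$ be $Q$ conditioned on this set. If either set is empty, $z$ contributes nothing to $\mathcal E_B-\mathcal E_G$. Otherwise $p(z)=\sigma(\omega)$, where $\omega=\ln(Z_1/Z_0)$ and $\sigma(t)=1/(1+e^{-t})$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The function $\Phi(H)=\chi(1+\omega/\eta)-\sigma(\omega)$ satisfies
$$\mathbf 1\{p\ge1/2\}-p\le\Phi(H)\le\mathbf 1\{\omega+\eta\ge0\}-\sigma(\omega).$$

The derivatives of $\omega$ in a direction $v$ are differences of cumulants of $v$ under $Q_1$ and $Q_0$. Thus the third derivative of $\Phi$ in that direction has size $\lesssim\eta^{-3}(Q_0|v|^3+Q_1|v|^3)$. At a point $H+tv$ with $t\in[0,1]$, Jensen's inequality bounds $Q_j|v|^3$ by
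$$Q_j(|v|^3e^{|v|})\,Q_j(e^{|v|}),$$
with these last measures evaluated at $H$.

Suppose $v$ is independent of $H$ and is either a summand $(-\lambda\ell_f(z_i))_f$ or a Gaussian vector with the same mean and covariance. Then the last display has expectation $\lesssim\lambda^3$. We can therefore replace the summands by Gaussians one at a time. By Taylor's formula, $\mathbb E\Phi$ changes in total by $\lesssim n\lambda^3/\eta^3\le\eta^2$.

From now on we take
$$H_f=-\gamma L(f)-\frac\gamma{\sqrt n}\langle g,\ell_f-L(f)\rangle,$$
where $g$ is standard Gaussian in the span of the centered losses in $L^2(P)$. With $F\sim Q$, define
$$b_f(z)=\mathbb E[p(z)-\ell_f(z)\mid F=f].$$

*Step 2: the cancellation.* Put $\omega'=\omega+\eta$. For $f$ with $\ell_f(z)=0$, let
$$u(t)=\mathbb E\big[Q_0(f)\min\{1,e^{t-\omega'}\}\big]=\mathbb E\frac{e^{H_f}}{\max\{Z_0,e^{\eta-t}Z_1\}}.$$
The last integrand is jointly log-concave in $(g,t)$, as is the Gaussian density. By Theorem 5, $u$ is log-concave. Its left derivative at zero is
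$$u'(0)=\mathbb E[Q_0(f)e^{-\omega'}\mathbf 1\{\omega'\ge0\}].$$
With $k=u'(0)/u(0)\in[0,1]$, we obtain
$$u(t)\le u(0)e^{kt},\qquad (1-k)u(0)=\mathbb E[Q_0(f)\mathbf 1\{\omega'<0\}].$$

Direct integration shows that
$$\sigma(-\omega')=\int_0^\infty\min\{1,e^{-\omega'}/w\}\frac{2w}{(1+w)^3}\,dw.$$
Taking $t=-\ln w$ in the bound on $u$ gives
$$\mathbb E[Q_0(f)\sigma(-\omega')]\le u(0)\int_0^\infty\frac{2w^{1-k}}{(1+w)^3}\,dw=u(0)\,\Gamma(2-k)\Gamma(1+k).$$
The product of Gamma functions is smooth on $[0,1]$, with value $1$ and derivative $-1$ at zero. It is therefore at most $1-k+Ck^2$. Subtracting $(1-k)u(0)$ cancels the linear term and leaves
$$\mathbb E\big[Q_0(f)\big(\mathbf 1\{\omega'\ge0\}-\sigma(\omega')\big)\big]\lesssim\frac{u'(0)^2}{u(0)}.\tag{4}$$

Since $\eta\le1$ and $Q(f)=(1-p)Q_0(f)$, we have $u'(0)\le4e\,\mathbb E[Q(f)p]$ and $u(0)\ge e^{-1}\mathbb EQ(f)$. The right side of (4) is thus $\lesssim\mathbb P\{F=f\}\,b_f(z)^2$. Moreover,
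$$\mathbb E[\sigma(\omega')-\sigma(\omega)]\le e\eta\,\mathbb E[p(1-p)]\le e\eta\,\mathbb E|b_F(z)|.$$
Summing (4) over $f$ and adding the last bound yields
$$\mathbb E\Phi\lesssim\mathbb E\,b_F(z)^2+\eta^2.\tag{5}$$

*Step 3: averaging over $z$.* Gaussian integration by parts in $\mathbb E[gQ(f)]$ gives
$$\mathbb E[g\mid F=f]=\frac\gamma{\sqrt n}(b_f-Pb_f).$$
By Jensen's inequality applied to the Gaussian moment generating function, the left side has squared norm at most $2\ln(1/\mathbb P\{F=f\})$. The entropy of $F$ is at most $\ln M$, so
$$\mathbb EP(b_F-Pb_F)^2\le2\eta^2.$$
Also,
$$\mathbb E(Pb_F)^2\le\mathbb E\operatorname{Var}_Q(L)\le\mathbb EQ(L)-L^*\le2\eta^2,$$
because the proof of (1) applies equally to the Gaussian $H$. Integrating (5) over $z$ concludes the proof. ∎

The Gaussian replacement restricts $\gamma$. We now obtain the decay $n/\gamma^2$ for every temperature, every prior and every VC class, with a larger complexity factor.

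**Theorem 7.** *Let $\mathcal F$ have VC dimension at most $d$, where $d\ge1$, and let $n\ge3$. For every $\pi$, $P$ and $\gamma$,*
$$\mathcal E_B\lesssim\mathcal E_G+\sqrt{\frac dn}+d^{3/2}(\ln n)^{5/2}\frac n{\gamma^2}.$$

Let us recall four tools. Below, the $\xi_i$ are independent random signs.

* **(T1)** [13, Thm. 5.1] Consider a family of sets with growth function $\Pi$. With probability at least $1-8\Pi(2m)e^{-u}$, all its sets satisfy $|P_mA-PA|\le2\sqrt{uPA/m}+4u/m$.
* **(T2)** [17] The space $(\mathcal F,\rho)$ has a $1/n$-net of size at most $(Cn)^d$.
* **(T3)** [18] For every $r>0$, a metric space with $K$ points has a random partition into cells of diameter at most $r$. It separates two points at distance $\mu$ with probability at most $C\mu\ln(K+1)/r$.
* **(T4)** [19, Thm. 4.12] If the $\phi_i$ are $1$-Lipschitz with $\phi_i(0)=0$, then for $k\ge1$ and any bounded set of vectors $t$, we have $\|\sup_t|\sum_i\xi_i\phi_i(t_i)|\|_k\le2\|\sup_t|\sum_i\xi_it_i|\|_k$.

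*Proof of Theorem 7.* Put $D=d\ln n$, $\tau=\sqrt{D/n}$ and $\eta=\tau/\lambda$. The last term of the claim equals $\eta^2\sqrt D\ln n$. If $\lambda>1$ or $\eta\sqrt D>1$, Theorem 3 already suffices, so assume neither holds. Then $\tau\le1$, $a\asymp\lambda$ and $N\ge1/e$. Theorem 3 gives
$$\Delta\lesssim\mathcal E_G+\eta,\qquad\lambda\Delta\lesssim\mathcal E_G+\sqrt{d/n}.\tag{6}$$

Let $Y$ be the smallest number such that, for all $f,h\in\mathcal F$,
$$\max\Big\{|(P-P_m)(\ell_f-\ell_h)|,\ \Big|\frac1m\sum_i\xi_i(\ell_f-\ell_h)(z_i)\Big|\Big\}\le Y\tau\big(\sqrt{\rho(f,h)}+\tau\big).\tag{7}$$
Apply (T1) to the sets $\{\ell_f>\ell_h\}$ and $\{(z,\xi):\xi(\ell_f-\ell_h)(z)>0\}$. By Sauer's lemma, each family has $\Pi(2m)\le(2m+1)^{2d}$. Hence $\mathbb P\{Y>8t\}\le e^{(C-t)D}$ for $t\ge1$, and so $\|Y\|_D\lesssim1$.

*Step 1: disagreement at each scale.* We claim that
$$\mathbb E\sqrt{\rho(F,F')}\lesssim\eta\sqrt D\ln n+\sqrt D\,\mathcal E_G.\tag{8}$$

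Fix $\mu\in[1/n,1]$. Partition the net of (T2) by (T3), independently of the data. Send each $f$ to a fixed representative $c(f)$ of the cell containing its nearest net point. With $r=\min\{1,CD\mu\}$, this can be done so that $\rho(f,c(f))\le r$ always, and
$$\mathbb P\{c(f)=c(f')\}\ge1/2\quad\text{whenever }\rho(f,f')\le\mu.$$

Condition on $c$ and take $\varphi_f=\ell_f-\ell_{c(f)}$ in (3). At every example,
$$\operatorname{Cov}_Q(\varphi_f,\ell_f)=\mathbb E_{f,f'\sim Q}\big[(\ell_f-\ell_{c(f)})(\ell_f-\ell_{f'})\big].$$
The product is nonnegative because the losses are binary. Keeping only pairs with $c(f)=c(f')$ and symmetrizing in $f,f'$, we see that the left side of (3) is at least
$$\frac a2\,\mathbb E\big[\rho(F,F')\mathbf 1\{c(F)=c(F')\}\big].$$

By (7) and $\tau^2\le r$, the first term on the right of (3) is $\lesssim\tau\sqrt r$. By (2) and $|P\varphi_f|\le r$, the second is $\lesssim\lambda r\Delta$. Averaging over $c$ and using (6),
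$$\mu\,\mathbb P\{\mu/2<\rho(F,F')\le\mu\}\lesssim\eta\sqrt{D\mu}+\min\{1,D\mu\}\,\mathcal E_G.$$
Divide by $\sqrt\mu$ and sum over dyadic $\mu\in[1/n,1]$. Smaller distances contribute at most $n^{-1/2}\le\eta$. This proves (8).

*Step 2: voting as a generalization gap.* Define
$$\Psi(p)=\ln\max\{e^\lambda p,1-p\}-\lambda p.$$
This function is $5$-Lipschitz on $[0,1]$ and vanishes at $0$ and $1$. Moreover, $\Psi(p)+Cp^2$ is convex.

Let $p^+(\cdot)=\mathbb E_{f\sim Q^+}\ell_f(\cdot)$. At the added example $z$ we have $p^+=e^{-\lambda}p/N$, so
$$\Psi(p)-\Psi(p^+)=\ln\frac{\max\{e^\lambda p,1-p\}}{\max\{p,1-p\}}+\ln N-\lambda(p-p^+).$$
The first term is at least $\lambda\mathbf 1\{p\ge1/2\}$. Jensen's inequality gives $\ln N\ge-\lambda p$, and (2) gives $p-p^+\lesssim\lambda p(1-p)$. Taking expectations and using the symmetry of $Q^+$,
$$\lambda(\mathcal E_B-\mathcal E_G)\le\mathbb E(P-P_m)\Psi(p^+)+\mathbb EP[\Psi(p)-\Psi(p^+)]+C\lambda^2\Delta.\tag{9}$$

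To bound the middle term, fix $S$ and a test example $z'$, and put $v=p(z')(1-p(z'))$. By (2),
$$p^+(z')-p(z')=-a\operatorname{Cov}_Q(\ell_f(z'),\ell_f(z))+O(\lambda^2v).$$
The covariance has absolute value at most $v$. Its average over $z$ is $\operatorname{Cov}_Q(\ell_f(z'),L(f))$, which has absolute value at most $Q(L)-L^*$. The convexity property of $\Psi$ gives
$$\Psi(p)-\Psi(p^+)\le-\Psi'(p)(p^+-p)+C(p^+-p)^2,$$
where the one-sided derivative $\Psi'(p(z'))$ does not depend on $z$. Hence the middle term of (9) is $\lesssim\lambda\mathcal E_G+\lambda^2\Delta$.

*Step 3: localizing the gap.* For a net point $h$ and $s\in\{\tau,2\tau,4\tau,\dots\}\cap(0,2]$, put
$$X_{h,s}=\sup\Big\{\big|(P-P_m)\Psi(\mathbb E_{f\sim R}\ell_f)\big|:\ \mathbb E_{f\sim R}\sqrt{\rho(h,f)}\le s\Big\},$$
where $R$ ranges over distributions on $\mathcal F$. Since $\Psi(\ell_h)=0$, we may symmetrize and apply (T4) to $\phi_i(t)=\Psi(\ell_h(z_i)+t)/5$. Together with (7), this gives
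$$\|X_{h,s}\|_D\lesssim\|Y\|_D\,\tau(s+\tau)\lesssim\tau s.$$
There are at most $e^{CD}$ pairs $(h,s)$. By Markov's inequality for the $D$-th moment and a union bound, all of them satisfy $X_{h,s}\lesssim\tau s$ with probability at least $1-1/n$.

Some $f$ has $\mathbb E_{f'\sim Q^+}\sqrt{\rho(f,f')}\le(Q^+\otimes Q^+)\sqrt\rho$. Taking its nearest net point shows that $Q^+$ is admissible for some $(h,s)$ with $s\lesssim(Q^+\otimes Q^+)\sqrt\rho+\tau$. Since $Q^+\le eQ$ and $\Psi$ is bounded,
$$\mathbb E(P-P_m)\Psi(p^+)\lesssim\tau\,\mathbb E\sqrt{\rho(F,F')}+\tau^2.$$
Insert this in (9), divide by $\lambda$, and use (6), (8) and $\eta\sqrt D\le1$. ∎

At this point we can collect the results. Let $W$ be the supremum of $\mathcal E_B$ over all classes of at most $M$ functions, with the uniform prior, and over all $P$.

**Corollary 1.** *Let $n\ge3$, $3\le M\le e^n$, and*
$$V=\min\Big\{1,\frac{n\ln M}{\gamma^2}\Big\}+\sqrt{\frac{\ln M}n}.$$

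1. *For every $\gamma$, we have $V\lesssim W\lesssim V\sqrt{\ln M}\,(\ln n)^{5/2}$.*
2. *We have $W\asymp V$ if $\gamma\le n^{9/16}(\ln M)^{5/16}$ or $\gamma\ge n^{3/4}(\ln M)^{1/2}(\ln n)^{5/4}$.*
3. *Along any sequence of parameters, $W\to0$ if and only if $\ln M/n\to0$ and $\gamma/\sqrt{n\ln M}\to\infty$.*

*Proof.* On a class of VC dimension $k\le n$, every learner has worst-case expected excess risk $\gtrsim\sqrt{k/n}$ [20]. Combine this with Theorem 4 for $k=\lfloor\log_3M\rfloor$. For $\gamma>n/2$ the second term of $V$ dominates up to a constant, so $W\gtrsim V$ for all $\gamma$.

The upper bounds follow from Theorems 3, 6 and 7 with $d=\log_2M$. In them we bound $\mathcal E_G$ by (1) and use $\ln M/\gamma\le\max\{n\ln M/\gamma^2,\ln M/n\}$. ∎

## 4 Discussion

A simple example shows what these results mean for the choice $\gamma_{\rm DP}=\frac12\sqrt{n\ln(3/\delta)}$ made in [2]. Take the three classifiers of Theorem 4 with $k=1$. CDP and CGC have exactly the optimal risk, while the excess risk of the BC stays above a positive constant as $n\to\infty$. With more classifiers, Theorem 2 brings the risk ratio arbitrarily close to two. The advantage of CDP over the BC suggested in [2] is therefore a real worst-case separation of risks.

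Two further observations follow. The first is that a good temperature for drawing need not be good for voting. In terms of $\epsilon=2\gamma/n$, privacy costs the draw at most order $\ln M/(n\epsilon)$, but it can cost the vote order $\min\{1,\ln M/(n\epsilon^2)\}$. For fixed $M$, the draw attains the rate $n^{-1/2}$ at $\epsilon\approx n^{-1/2}$. The vote requires $\epsilon\gtrsim n^{-1/4}$, and this suffices up to logarithms.

The second concerns the deterministic Weighted Majority algorithm [21], which after $t$ examples predicts with the BC for $\gamma=\lambda t$. On i.i.d. data with $\lambda=1$, summing Theorem 3 and (1) bounds its expected number of mistakes in $T$ rounds by $TL^*+O(\sqrt{T\ln M})$, with no factor two. With the rate $\lambda=\sqrt{\ln M/T}$ usual for its randomized version, Theorem 4 gives an excess linear in $T$.

Some questions remain open. Our bounds hold in expectation over the sample. Between the two ranges in part 2 of Corollary 1, the upper and lower bounds differ by the factor $\sqrt{\ln M}\,(\ln n)^{5/2}$. We expect the lower bound to be the true order there, but we have not proved it.
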